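# HOW MUCH OF AN OPPONENT'S MEMORY MUST BE EXPLORED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how long a user must learn before it can respond almost optimally to an adaptive opponent. The user has $K$ actions. The opponent's mixed action is an arbitrary unknown function of the user's last $h$ actions, where $h$ is known, so its memory has $S=K^h$ states. For fixed $K$, tolerable loss and outage probability, we show that $O(S/\log S)$ rounds suffice in every finite game to find a response with nearly optimal long-run average payoff. The user therefore needs to visit only a vanishing fraction of the states. When the tolerable loss is below an explicit constant of the game, this order is optimal, as is the dependence of our bound on the outage probability, while training sequences chosen in advance need $\Theta(S)$ rounds. The constant is positive in the OR-channel interference game with an opponent that can both stay silent and jam.

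***Index Terms*—**Learning in games, bounded memory, sample complexity, de Bruijn graph

## 1. INTRODUCTION

Autonomous users of a shared channel seldom know how their competitors will react, and must learn this by interacting with them [1][2]. Su and van der Schaar asked how long such learning has to last [1]. Against an opponent that remembers the user's last $h$ actions, they require an accurate one-round response in every memory state, and they design a training sequence that visits each of the $S$ states sufficiently often. Powers and Shoham [3] and Chakraborty and Stone [4] study bounded-memory opponents under the criterion of long-run payoff, which also rewards the user for steering the opponent. For a known opponent, this leads to a maximum mean cycle problem, as in [5]. For an unknown opponent, it leads to a deterministic Markov decision process with unknown rewards [6][7].

All guarantees known to us for an unrestricted opponent of memory $h$ are at least linear in $S$. Linear dependence on the number of states is necessary in general episodic deterministic decision processes [7]. For memories, however, the known lower bound is smaller. With two actions and horizon $T$, Malik et al. prove a policy regret lower bound of order $\min\{2^h,T\}/h$ [8].

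This paper shows that $S/h$ is the correct order of the learning duration under the long-run criterion. The main contribution is the upper bound. It assumes no relation between the opponent's behavior in different states, so a state that is never visited remains entirely unknown. Nevertheless, for fixed accuracy and confidence, a user that visits a fraction $O(1/h)$ of the states can compete with one that knows the whole strategy. The count includes every round spent moving the opponent from one state to another. As a consequence, we also locate the horizon at which sublinear policy regret becomes possible.

The upper bound rests on the following observation. A path that is clearly ahead of its rivals can be followed cheaply. If this is combined with rare random inspections, then the loss accumulated over any number of stages, apart from a small overhead, has the same exponential tail as the loss in one stage.

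Several ingredients come from earlier work. The sweep in Section 3.2 is a form of reduced-state sequence estimation [9][10]. Random delays are taken from packet routing [11]. Sampling substrings while treating periodic ones separately is familiar from string algorithms [12]. For ordinary bandits, the saving of a logarithmic factor by adaptive sampling is due to [13]. Our lower bounds use a standard change of measure, as in [14].

## 2. SYSTEM MODEL

The user has the action set $A=\{0,\dots,K-1\}$, with $K\ge2$ and addition modulo $K$. The opponent has a finite action set $A'$. The user's utility is $u:A\times A'\to[0,1]$, extended linearly to mixed actions.

The *state* $s\in A^h$ lists the user's last $h\ge1$ actions, oldest first. The initial state is fixed arbitrarily. An *opponent* is a family $g=(g_s)_{s\in A^h}$ of probability mass functions (pmfs) on $A'$. In state $s$, it draws a fresh action from $g_s$ while the user chooses its own action. The user knows $h$ and $u$ and observes the opponent's actions, but does not know $g$.

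A *word* $sa\in A^{h+1}$ has mean payoff $r(sa)=u(a,g_s)$. Words are the edges of the de Bruijn graph on $A^h$. This graph is Eulerian, so some string of length $K^{h+1}+h$ contains every word. Periodic action sequences correspond to closed walks, which we call *cycles*.

For weights $w:A^{h+1}\to[0,1]$, let $U_w(\omega)$ be the mean weight of the cycle $\omega$, and let $U_w^*=\max_\omega U_w(\omega)$. We omit the subscript when $w=r$. Three elementary facts will be used.

- (F1) The mean of a cycle is a convex combination of the means of the simple cycles into which it decomposes.
- (F2) Any walk of $T$ edges can be closed with $h$ more edges. Its weight is therefore at most $(T+h)U_w^*$.
- (F3) There is an infinite walk whose first $T$ edges have weight at least $TU_w^*$ for every $T$. To obtain it, follow an optimal cycle from a point where the partial sums of $w-U_w^*$ are smallest.

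Thus $U^*$ is the best long-run average payoff of any strategy against $g$.

A *learner* plays for at most $n$ rounds, possibly using randomization, and then outputs a cycle $\hat\omega$. For a tolerable loss $\Delta$ and an outage probability $\delta$, the minimum learning duration $N(h,\Delta,\delta)$ is the value of

$$
\min n\quad\text{s.t. some learner has }\ \mathrm{Prob}\big(U^*-U(\hat\omega)>\Delta\big)\le\delta\ \text{ for every } g. \tag{1}
$$

We write $N_{\rm open}(h,\Delta,\delta)$ for the same minimum over *open-loop* learners, whose training actions may be random but do not depend on their observations.

## 3. LEARNING WITHOUT VISITING EVERY STATE

This section proves the following result. Throughout the section, constants depend only on $K$.

**Theorem 1:** In every game, for all $h\ge1$, $0<\Delta<1$ and $0<\delta\le1/8$,

$$
N(h,\Delta,\delta)\le C_K\,\frac{\ln^2(2/\Delta)}{\Delta^{6}}\cdot\frac{K^h}{h}\ln\frac1\delta, \tag{2}
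$$

$$
N_{\rm open}(h,\Delta,\delta)\le \frac{C_K}{\Delta^2}\Big(K^h+\frac{K^h}{h}\ln\frac1\delta\Big). \tag{3}
$$

The learners attaining these bounds use only their own realized payoffs.

Sections 3.1–3.3 solve a search problem on trellises with exactly observed weights. Section 3.4 applies the solution to the de Bruijn graph, and Section 3.5 accounts for the opponent's randomization.

### 3.1. Trellises and Solvers

The *trellis* of depth $k$ has one *path* $(x,y)$ for each *input* $x\in A^k$ and *output* $y\in A^k$. This path visits the nodes $(x_{t+1:k},y_{1:t})$, $0\le t\le k$. At *position* $t=1,\dots,k$ it uses the edge $(x_{t:k},y_{1:t})$. One may think of $x$ as the actions that leave the memory and of $y$ as those that enter it. Each edge has an unknown weight in $[0,1]$, and $W(x,y)$ denotes the weight of the path.

Let $I$ be an interval of positions. Fix the $x$-coordinates after $I$ and the $y$-coordinates before $I$. The edges at positions in $I$ that carry these coordinates form a trellis of depth $|I|$, which we call a *cell* on $I$. Different cells on $I$ are disjoint.

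Weights are read in two ways. A *probe* reveals the weights of all edges of one path, and a *lookup* reveals the weight of one edge. Requests are made in batches called *phases*, and may depend on the answers in earlier phases.

**Definition:** An $(\alpha,\Gamma)$-*solver* of depth $k$ is a randomized procedure that receives *scores* $\psi:A^k\to\mathbb R$ on the inputs and satisfies the following for all weights and all $\psi$.

- (S1) For each output $y$, it returns a score $\psi'(y)$ and an input $x$ with $\psi'(y)\le\psi(x)+W(x,y)$.
- (S2) For each path $(x,y)$ and each $v\ge0$,
$$\mathrm{Prob}\big(\psi(x)+W(x,y)-\psi'(y)>\alpha k+v\big)\le e^{-v/k^2}.$$
- (S3) The *load* of each input and each output, meaning the expected number of probes that use it, is at most $\Gamma/k^2$.
- (S4) In every run, for each $t$ and $y_{1:t}$, it looks up at most a fraction $k^{-40}$ of the edges $(x_{t:k},y_{1:t})$.
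- (S5) It uses at most $k^{20}$ phases. The probes of one phase have distinct inputs and distinct outputs.

All procedures below compute scores by maximizing sums of lower bounds on weights. Hence (S1) always follows by backtracking.

### 3.2. Reduced-State Sweep

We first show that a clear winner can be followed with few lookups.

**Proposition 1:** Let $1\le m\le k$. There is a deterministic procedure, the *sweep*, that uses $k$ phases and no probes, satisfies (S1), and satisfies (S4) with the fraction $K^{-m}$. It always has $\psi'(y)\ge\max\psi$. Moreover, $\psi'(y)\ge\psi(x)+W(x,y)-m$ whenever

$$
\psi(x)+W(x,y)>m+\max_{x'\ne x}\big(\psi(x')+W(x',y)\big). \tag{4}
$$

*Proof:* Start from the scores $\psi$ and process the positions in order. At position $t\le k-m+1$, group together the nodes $(x_{t:k},y_{1:t-1})$ that differ only in $x_{t:t+m-1}$. Select one node of largest score in each group and look up its outgoing edges. At later positions, look up nothing. Give each new node the maximum, over its incoming edges, of the preceding score plus the edge weight, counting unread weights as zero. All claims except the last are immediate.

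Assume (4), and suppose that $t\le k-m+1$ is the first position at which the node of $(x,y)$ is not selected. The selected node has score at least $\psi(x)$ plus the weight of the first $t-1$ edges of $(x,y)$. Backtracking from it gives an input $x'\neq x$ that agrees with $x$ from position $t+m$ on. The paths $(x',y)$ and $(x,y)$ share all edges from that position on. Therefore $\psi(x')+W(x',y)\ge\psi(x)+W(x,y)-m$, which contradicts (4). So the first $k-m+1$ edges of $(x,y)$ are all read. ■

### 3.3. Building a Deeper Solver

The next proposition is the core of the paper. It squares the depth while leaving both parameters almost unchanged.

**Proposition 2:** There are constants $k_*$ and $C$ with the following property. Let $k\ge k_*$, $1\le\Gamma\le k^2$ and $k^2\le L\le k^4$. If there is an $(\alpha,\Gamma)$-solver of depth $k$, then there is an $\big(\alpha+C\frac{\ln k}{k},\,(1+\frac8k)\Gamma\big)$-solver of depth $L$.

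*Proof:* Set

$$
\eta=\frac1k,\qquad m=\lceil17\log_KL\rceil,\qquad f=\lceil5\log_KL\rceil,
$$

$$
b=\Big\lfloor\frac{L-f-m}{k+m}\Big\rfloor,\qquad p=\frac{k^2}{(1-\eta)L^3}.
$$

We take $k_*$ large enough for the numerical inequalities below. In particular, $m\le k$, $b\ge1$ and $p\le1$. Note also that $bk\le L$.

We first work in depth $L_0=bk+(b+1)m$. Divide the positions into consecutive intervals $G_0,I_1,G_1,\dots,I_b,G_b$. The *stages* $I_i$ have length $k$, and the *gaps* $G_i$ have length $m$. The construction has three steps, which control the loss, the probes and the lookups in turn.

*1) Loss over Many Stages*

A *pass* propagates scores from left to right. A cell on a gap reads nothing and gives each of its outputs the largest of its input scores. A cell on a stage runs the sweep. Independently with probability $p$, it also runs the given solver, and then keeps the larger score at each output.

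Consider a path through a cell on a stage. Let $E$ be the positive part of

$$\text{input score}+\text{path weight}-\text{output score}-\alpha k.$$

The sweep ensures $E\le k$. Put $\lambda=L^{-3}$. For $0\le v\le k$, (S2) gives

$$\mathrm{Prob}(E\le v)\ge p\big(1-e^{-v/k^2}\big)\ge p(1-\eta)v/k^2=\lambda v.$$

Hence, whatever the input scores are,

$$
\mathrm{Prob}(E>v)\le e^{-\lambda v}\quad\text{for all }v\ge0. \tag{5}
$$

Now fix a path $(x,y)$ of the whole trellis. Let $W_i$ be its weight on $I_i$. Let $\phi_i$ be the score of its node at the start of $I_i$, and let $\phi_{b+1}$ be the score of $y$. Define the deficits

$$
D_i=\psi(x)+\sum_{j<i}W_j-\phi_i-(i-1)(\alpha k+m).
$$

Then $D_1\le0$. Condition on the random choices of all cells except the $b$ stage cells that the path crosses.

In the $i$-th of these cells, *every input score other than $\phi_i$ is now fixed*. Indeed, any other input differs from the path in its $x$-coordinates on $I_i$. All earlier cells combine only nodes that agree in those coordinates. So no earlier cell crossed by the path affects the score of that input.

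Let $Z_i$ be the largest value, over these other inputs, of the input score plus the weight of the route through the cell to the output used by $(x,y)$. Then $Z_i$ is fixed, and so is

$$
\tau_i=\psi(x)+\sum_{j\le i}W_j-Z_i-m-(i-1)(\alpha k+m).
$$

If $D_i<\tau_i$, then $\phi_i+W_i>Z_i+m$, and Proposition 1 gives $\phi_{i+1}\ge\phi_i+W_i-m$. In every case $\phi_{i+1}\ge Z_i-\alpha k-E_i$, where $E_i$ satisfies (5) conditionally on the earlier stages. Thus

$$
D_{i+1}\le\begin{cases}D_i,&\text{if }D_i<\tau_i,\\ \tau_i+E_i,&\text{otherwise.}\end{cases} \tag{6}
$$

We claim that $\mathrm{Prob}(D_i>v)\le e^{-\lambda v}$ for all $i$ and all real $v$. This holds for $i=1$. Suppose that it holds for $i$. If $v<\tau_i$, then $D_{i+1}>v$ implies $D_i>v$, and the bound carries over. If $v\ge\tau_i$, then $D_{i+1}>v$ requires both $D_i\ge\tau_i$ and $E_i>v-\tau_i$. This has probability at most

$$e^{-\lambda\tau_i}\,e^{-\lambda(v-\tau_i)}=e^{-\lambda v}.$$

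The claim follows, and it remains true after averaging over the conditioning.

Run $L$ independent passes, and let $\psi'(y)$ be the largest resulting score. The gaps carry weight at most $(b+1)m$, so

$$
\mathrm{Prob}\big(\psi(x)+W(x,y)-\psi'(y)>\alpha bk+(2b+1)m+v\big)\le e^{-v/L^2}. \tag{7}
$$

The lookups are locally sparse. Fix $t\in I_i$, the string $y_{1:t}$, and the $x$-coordinates after $I_i$. Among the edges at position $t$ with these coordinates, the fraction looked up is at most

$$
L\,(k^{-40}+K^{-m})\le L^{-8}. \tag{8}
$$

*2) Joining Short Probes into Long Probes*

The passes request probes inside cells, which we call *pieces*. One probe of depth $L_0$ can carry a piece from every stage, and we need to use nearly all of this capacity. The following schedule does so without changing what the passes compute.

Let $Q=k^{21}$, and divide time into windows of $(1+\eta)Q$ *slots*. Stage $i$ of pass $j$ is carried out in window $i+j-1$. There are at most $(1+\eta)L$ windows. Sweeps start at the beginning of their window. Each activated solver first waits for an independent uniform number of slots in $\{0,\dots,Q-1\}$. Every procedure then performs one phase per slot.

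Fix a slot and condition on the earlier windows. At most one pass is active in each stage, and its cells act independently. The pieces of a stage have distinct initial nodes and distinct final nodes. By (S3), the probability that a piece begins at a given node, or that a piece ends at a given node, is at most

$$\pi=\frac{p\Gamma}{k^2Q}=\frac{\Gamma}{(1-\eta)L^3Q}\le\frac1Q.$$

Call a cell on a gap a *junction*. Its $K^m$ outputs lie in different cells of the next stage, and its $K^m$ inputs lie in different cells of the preceding stage. The number of pieces leaving a junction is therefore a sum of independent indicators with mean at most $\mu=\pi K^m$. The same holds for the number entering it. Since $Q\le L^{11}$ and $K^m\ge L^{17}$, we have $\mu\ge L^3$. Put

$$q=\lceil(1+\eta)\mu\rceil\le(1+2\eta)\mu\le K^m.$$

A piece is *surplus* if at least $q$ other pieces leave its initial junction, or at least $q$ other pieces enter its final junction. These other pieces belong to other cells. Given the behavior of its own cell, Chebyshev's inequality shows that a piece is surplus with probability at most $2/(\eta^2\mu)\le\eta/b$.

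Remove the surplus pieces. At most $q$ pieces now leave or enter any junction. Fix the $x$-coordinates after $G_i$ and the $y$-coordinates before $G_{i-1}$. Exactly $K^{k+m}$ junctions on $G_{i-1}$ and $K^{k+m}$ junctions on $G_i$ carry these coordinates. Stage $i$ connects each of the former to each of the latter, and connects neither group to any other junction. We can therefore add dummy pieces until exactly $q$ leave each of the former and exactly $q$ enter each of the latter.

Inside a junction, every input is connected to every output. Pair the entering and leaving pieces arbitrarily in the junctions on $G_1,\dots,G_{b-1}$. In each junction on $G_0$, assign the $q$ resulting chains distinct inputs, uniformly at random. Assign outputs in the same way on $G_b$. This gives one valid phase of probes, with load $q/K^m\le(1+2\eta)\pi$. The lookups of the slot are made in the same phase.

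The surplus pieces are served in $b$ further phases, one per stage. Extend a piece of stage $i$ to a path by requiring $x_t=y_t$ for $t\notin I_i$. The input of this path and the initial node of the piece determine each other, as do the output and the final node. These phases are therefore valid, and their total load is at most $b\cdot\pi\eta/b=\eta\pi$.

Summing over all slots, each input and output has load at most

$$
(1+\eta)^2LQ\,(1+3\eta)\pi\le(1+7\eta)\,\Gamma/L^2. \tag{9}
$$

The number of phases is at most $(1+\eta)^2LQ(b+1)\le8L^{12}$. Denote the resulting procedure by $\mathcal P$.

*3) Thinning the Lookups*

The bound (8) is weaker than (S4) requires. We cannot turn all lookups into probes, because they may concentrate on a few inputs. We will convert them only up to a quota, and show that few inputs exceed the quota in many stages.

Add $f$ leading positions, with coordinates $x^0,y^0\in A^f$. The cells on the other $L_0$ positions, which we still number $1,\dots,L_0$, are indexed by $y^0$. We call them *copies*. Their number $F=K^f$ lies between $L^5$ and $L^6$. Run $\mathcal P$ on the copies one after another, with input scores $\max_{x^0}\psi(x^0,x)$. In each phase, extend all probes by a common, fresh, uniform $x^0$.

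The *label* of an edge $(x_{t:L_0},y_{1:t})$ is $(t,x_{t:L_0})$. Each copy has $K^t$ edges with this label. A label becomes *marked* once $\mathcal P$ has asked to look up $K^t$ different edges with that label, counted over all copies so far. Say that $x$ is marked in stage $i$ if $(t,x_{t:L_0})$ is marked for some $t\in I_i$.

Before a copy is processed, classify its edges in each stage $i$ by the current marks.

- An edge is *open* if its label is unmarked.
- It is *rare* if its label is marked and its $x$-coordinates are marked in at least 40 stages after $i$.
- Otherwise it is *erased*.

The classification stays fixed during the copy, and $\mathcal P$ is run with the weights of erased edges replaced by zero. Thus (7)–(9) apply to the modified weights, conditionally on the earlier copies. A request to look up an erased edge needs no reading, and a repeated request is answered from memory. Rare edges are looked up. Open edges are read by probes, as described below.

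*Loss.* On any path, erased edges lie only in the last 40 stages in which its input is marked. Erasure therefore costs at most $40k$.

*Lookups.* Fix $t\in I_i$ and the $x$-coordinates after $I_i$. By (8), the average number of requested edges per label with these coordinates is at most $L^{-8}FK^t$. So at most a fraction $L^{-8}F\le L^{-2}$ of these labels are ever marked.

Now hold the marks fixed, and reveal a uniform $x$ from right to left. Whether $x$ is marked in a stage depends only on its coordinates from that stage on. Given the coordinates after the stage, this has probability at most $kL^{-2}$. The probability of being marked in 40 or more stages is therefore at most $(bkL^{-2})^{40}\le L^{-40}$. Only rare edges are looked up, so (S4) holds.

*Probes.* In each phase of $\mathcal P$, divide the newly requested open edges into at most $KL$ classes according to $(t,\,y_t-x_t)$. For each class, draw a fresh uniform $z\in A^{L_0}$. Extend each edge of the class to a path by requiring $y_j=x_j+z_j$ for all $j\ne t$. These paths are distinct and share the difference $y-x$, so they form a valid phase.

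Over all copies, fewer than $2K^t$ open edges with a given label are requested. Each is extended to a given compatible input $(x^0,x)$ with probability $K^{-(t-1)}/F$. The additional input load is thus at most $2KL/F\le L^{-3}$.

By (8), at most $L^{-8}K^{L_0-t+1}$ edges at position $t$ with given $(y^0,y_{1:t})$ are requested. Each is extended to a given compatible output with probability $K^{-(L_0-t)}$. The additional output load is thus at most $KL^{-7}\le L^{-3}$.

The original probes still satisfy (9). Each output belongs to one copy, and each input receives a share $1/F$ of the corresponding load in each copy. The total load is therefore at most $(1+8\eta)\Gamma/L^2$, which gives (S3). The number of phases is at most $F(KL+1)\cdot8L^{12}\le L^{20}$, which gives (S5).

Finally, add the missing $L-L_0-f<k+m$ leading positions. Maximize the input scores over the new $x$-coordinates, and run the above procedure in parallel for all values of the new $y$-coordinates. Extend probes by $x_t=y_t$ at the new positions. This preserves (S3)–(S5). By (7), condition (S2) holds with overhead at most

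$$\alpha bk+(2b+1)m+40k+f+k+m\le\Big(\alpha+C\frac{\ln k}{k}\Big)L.\qquad■$$

### 3.4. Exactly Observed Weights

We return to the de Bruijn graph. In this subsection, *playing* a string costs its length and reveals the exact weights of all words in it.

**Proposition 3:** Let $0<\varepsilon\le1/30$. There is a randomized procedure that, for all weights $w$, outputs a cycle $\omega$ with $U_w(\omega)\ge U_w^*-26\varepsilon$ with probability at least $0.85$. Its cost and the length of $\omega$ are always $O\big(\varepsilon^{-4}\ln^2(1/\varepsilon)\,K^h/h\big)$.

*Proof:* Let $k_0=\lceil C_0\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ for a large constant $C_0$, and let $L=\lfloor h/2\rfloor$. If $L<k_0^2$, read every word and output an optimal simple cycle. This costs $K^{h+1}+h=O(k_0^2K^h/h)$. From now on, assume $L\ge k_0^2$.

*The solver.* At depth $k_0$, proceed as follows. With probability $1/k_0$, probe all paths $(x,\,x+(a,\dots,a))$, using one phase for each $a\in A$. These paths cover every edge, so exact optimal scores can be returned. Otherwise, return $\max\psi$ at every output. The loss is at most $k_0$, and it is positive with probability at most $e^{-1/k_0}$. This is a $(0,Kk_0)$-solver.

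Put $k_j=k_0^{2^j}$. Apply Proposition 2 along $k_0,k_1,\dots$ up to the index with $k_j^2\le L<k_j^4$, and then once more to reach depth $L$. For large $C_0$, we have $k_0\ge\max(k_*,2K)$, $\sum_jC\ln k_j/k_j\le\varepsilon$ and $\prod_j(1+8/k_j)\le2$. The hypotheses therefore hold at each step, and we obtain an $(\varepsilon,2Kk_0)$-solver of depth $L$.

Each *context* $z\in A^{h-L}$ defines a trellis of depth $L$, in which the edge $(x_{t:L},y_{1:t})$ is the word $x_{t:L}\,z\,y_{1:t}$. The path $(x,y)$ is a walk from state $xz$ to state $zy$. A probe is made by playing $xzy$, and a lookup by playing one word. Each costs at most $2h$. One run of the solver therefore has expected cost at most

$$
2h\big(2Kk_0L^{-2}K^L+L^{-39}K^{L+1}\big)=O(k_0K^L/L). \tag{10}
$$

To *process* a context, make $\lceil L/\varepsilon\rceil$ independent runs and keep the largest score at each output. By (S2), the loss on any given path is then at most $\varepsilon L+E$, where $E\ge0$ and $\mathbb E E\le\varepsilon L$.

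*The search.* Let

$$J=\lceil1/\varepsilon\rceil,\qquad \ell=\lfloor\varepsilon L\rfloor,\qquad \theta=\frac{\ln(20J)}{\varepsilon L}\in[1/L,1].$$

Start with $\Phi_0=0$ on $A^h$. In iteration $j=1,\dots,J$, do the following.

1. Select each context independently with probability $\theta$. Also select every context that has a period of at most $\ell$.
2. Give each state $s$ the input score $\max\Phi_{j-1}(s')$, taken over the states $s'$ from which $s$ can be reached in at most $\ell$ steps.
3. Process each selected context $z$, and let $\Phi_j(zy)$ be its output scores. Put $\Phi_j=0$ on all other states.

By (S1) and induction, for each $s$ we know a walk that ends at $s$, has at most $j(L+\ell)$ edges, and has weight at least $\Phi_j(s)$. Take this walk for a maximizer of $\Phi_J$, close it with $h$ edges, and output the cycle. Since $h\le3L$, its length is at most $JL(1+4\varepsilon)=O(h/\varepsilon)$.

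*Cost.* At most $2K^\ell\le\theta K^{h-L}$ contexts have a period of at most $\ell$. By (10), the expected cost is at most

$$
J\cdot2\theta K^{h-L}\cdot\lceil L/\varepsilon\rceil\cdot O(k_0K^L/L)=O\big(\varepsilon^{-4}\ln^2(1/\varepsilon)\,K^h/h\big).
$$

Stop and output a loop if the cost would exceed 20 times this bound. This happens with probability at most $0.05$.

*Accuracy.* Let $s_0,s_1,\dots$ be the walk in (F3), and put $t_0=0$. The context of a state is its last $h-L$ symbols. In iteration $j$, consider the contexts of $s_{t_{j-1}},\dots,s_{t_{j-1}+\ell}$. If two of them coincide, that context has a period of at most $\ell$ and is selected. Otherwise, the probability that none is selected is at most $(1-\theta)^{\ell+1}\le1/(20J)$. Let $t_j-L$ be the first of these times at which the context is selected. All $t_j$ are defined with probability at least $0.95$.

Let $W_j$ be the weight of the walk between times $t_j-L$ and $t_j$. Then

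$$
\Phi_j(s_{t_j})\ge\Phi_{j-1}(s_{t_{j-1}})+W_j-\varepsilon L-E_j,\qquad \mathbb EE_j\le\varepsilon L,
$$

where we set $E_j=0$ if $t_j$ is undefined. By (F3), $\sum_jW_j\ge JLU_w^*-J\ell$. By Markov's inequality, $\sum_jE_j\le20J\varepsilon L$ with probability at least $0.95$.

Outside the three exceptional events, the output therefore has weight at least $JL(U_w^*-22\varepsilon)$. Dividing by its length gives a mean of at least $U_w^*-26\varepsilon$. ■

### 3.5. Mixed-Strategy Opponent

*Proof of Theorem 1:* We may regard each word as having its own independent sequence of i.i.d. payoffs, with the next one revealed whenever the word is played. Let $\hat w(e)$ average a prescribed number of initial samples of the word $e$. Suppose that this number is at least $n$ for every word of a simple cycle $\omega$ of length $l$. Hoeffding's inequality [15] gives

$$
\mathrm{Prob}\big(|U_{\hat w}(\omega)-U(\omega)|>\varepsilon\big)\le2e^{-2\varepsilon^2nl}. \tag{11}
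$$

There are at most $K^l$ cycles of length $l$. By (F1), accuracy on all simple cycles implies accuracy on all cycles.

To prove (3), set $\varepsilon=\Delta/2$ and

$$n_0=\Big\lceil\varepsilon^{-2}\Big(\ln(2K)+\frac2h\ln\frac2\delta\Big)\Big\rceil.$$

Play a string of length $K^{h+1}+h$ containing all words $n_0$ times. Also play $hn_0$ times each of the at most $2K^{h/2}$ words that have a period below $h/2$. This takes $O(n_0K^h)$ rounds. In (11) we now have $2nl\ge n_0(l+h/2)$. The total failure probability is thus at most

$$2e^{-\varepsilon^2n_0h/2}\sum_{l\ge1}2^{-l}\le\delta.$$

An optimal cycle for $\hat w$ then has loss at most $\Delta$. This proves (3), and also (2) when $\ln(1/\delta)\ge h$.

Now suppose that $\ln(1/\delta)<h$. Set $\varepsilon=\Delta/30$ and $n_0=\lceil\varepsilon^{-2}\ln(7K)\rceil$. For every word, whether or not it is ever played, let $\hat w$ average its first $n_0$ samples. By (11), all cycle means are accurate to within $\varepsilon$ with probability at least $0.95$.

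Run Proposition 3 for the weights $\hat w$, playing each requested string $n_0$ times. With probability at least $0.8$, its output has true loss at most $28\varepsilon$. Make $n_1=\lceil\ln(2/\delta)\rceil$ such runs with fresh samples. Except with probability $\delta/2$, at least one of them succeeds.

Finally, test each of the $n_1$ cycles. Enter it in $h$ rounds, and play whole periods until at least $\varepsilon^{-2}\ln(4n_1/\delta)=O(h/\varepsilon^2)$ payoffs have been collected. By Hoeffding's inequality, all test averages are accurate to within $\varepsilon$, except with probability $\delta/2$. The cycle with the best average then has loss at most $30\varepsilon=\Delta$. The total duration is $O\big(n_1n_0\,\varepsilon^{-4}\ln^2(1/\varepsilon)\,K^h/h\big)$, which is (2). ■

*Remark 1:* For fixed $K$, $\Delta$ and $\delta$, the learner visits a fraction $O(1/h)$ of the states. It does not meet the state-by-state requirement of [1], and the theorem shows that this requirement is unnecessary for long-run performance.

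*Remark 2:* The improvement of (2) over (3) is asymptotic in $h$. The constants are large, and we do not claim that the power of $\Delta$ in (2) is optimal.

## 4. TIGHTNESS OF THE BOUNDS

A lower bound requires that the opponent can affect the user's payoff. Define

$$
\bar u=\frac1K\sum_{a\in A}\max_{a'\in A'}u(a,a'),\qquad u_0=\min_{\xi}\max_{a\in A}u(a,\xi),\qquad\kappa=\bar u-u_0,
$$

where $\xi$ ranges over the pmfs on $A'$.

In the OR-channel game of [1], actions are probabilities of sending a one, and

$$u(p,p')=H\big(p+p'(1-p)\big)-(1-p)H(p'),$$

where $H$ is the binary entropy in bits. Suppose that the user has $K$ actions in $(0,1)$, and that the opponent's actions include silence ($p'=0$) and jamming ($p'=1$). Then $u(p,p')\le u(p,0)=H(p)$ and $u(p,1)=0$. Hence $\kappa=\frac1K\sum_pH(p)>0$.

**Theorem 2:** Fix a game and $0<\Delta<\kappa$. For all sufficiently large $h$, uniformly in $0<\delta\le1/8$,

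$$
N(h,\Delta,\delta)=\Theta\Big(\frac{K^h}{h}\ln\frac1\delta\Big),\qquad
N_{\rm open}(h,\Delta,\delta)=\Theta\Big(K^h+\frac{K^h}{h}\ln\frac1\delta\Big).
$$

The constants depend only on the game and on $\Delta$.

*Proof:* The upper bounds are Theorem 1. Put $\gamma=(\kappa-\Delta)/5$. In every state, let the opponent $g^0$ use a pmf attaining $u_0$ with probability $1-\gamma$, and a uniform action otherwise. Every word then has mean payoff at most $u_0+\gamma$.

A *necklace* is a class of states under cyclic rotation. Keep the necklaces in which the average of $\max_{a'}u(a,a')$ over the $h$ letters $a$ is at least $\bar u-\gamma$. By the law of large numbers, they contain at least half of all states when $h$ is large. Their number is thus $M\ge K^h/(2h)$.

For $j=1,\dots,M$, let $g^j$ agree with $g^0$ outside necklace $j$. In a state of that necklace with oldest letter $a$, it plays a maximizer of $u(a,\cdot)$ with probability $1-\gamma$, and a uniform action otherwise. Repeating the necklace shows that $U^*\ge\bar u-2\gamma$ against $g^j$. A walk that spends at most a fraction $\gamma$ of its steps in necklace $j$ has mean payoff at most

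$$
u_0+2\gamma\le U^*-\Delta-\gamma. \tag{12}
$$

Consider a learner that satisfies (1) with $n$ rounds. Let $P_j$ be the law of its play and output against $g^j$. Let $\mathcal E_j$ be the event that the output cycle spends more than a fraction $\gamma$ of its steps in necklace $j$. At most $1/\gamma$ of these events occur together. With (12), this gives, for large $h$,

$$
\frac1M\sum_jP_0(\mathcal E_j)\le\frac1{\gamma M}\le\frac12,\qquad P_j(\mathcal E_j)\ge1-\delta\quad(1\le j\le M).
$$

Let $n_j$ be the expected number of training rounds in necklace $j$ under $P_0$, so that $\sum_jn_j\le n$. Any two of the pmfs used above have Kullback–Leibler distance at most $d=\ln(|A'|/\gamma)$. The chain rule gives $\mathrm{KL}(P_0\|P_j)\le dn_j$.

The distance between Bernoulli laws with means $\beta$ and $\beta'$ is at least $\beta\ln(1/\beta')-\ln2$. Apply data processing to the complements of the events $\mathcal E_j$, and average over $j$ using convexity [16]. We obtain

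$$
\frac{dn}{M}\ge\frac12\ln\frac1\delta-\ln2. \tag{13}
$$

For $\delta\le1/8$, the right side is at least $\frac16\ln(1/\delta)$. This proves the lower bound on $N$, and hence also that part of the bound on $N_{\rm open}$.

For an open-loop learner, the expected visit counts do not depend on the opponent. So $\mathrm{KL}(P_j\|P_0)\le dn_j$ as well. The same argument, applied to the events $\mathcal E_j$ themselves, gives

$$\frac{dn}{M}\ge\frac78\ln(\gamma M)-\ln2=\Omega(h).$$

Thus $n=\Omega(K^h)$, which completes the proof. ■

The same order governs the case in which the training rounds count toward the payoff. Let $\mathrm{Reg}(h,T)$ be the minimax value, over user strategies and opponents, of $TU^*$ minus the expected total payoff in $T$ rounds. By (F2) and (F3), $TU^*$ is within $h$ of the best $T$-round payoff. Up to this term, $\mathrm{Reg}$ is the complete policy regret considered in [8].

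**Corollary 1:** Fix a game with $\kappa>0$, and let the horizons $T_h$ satisfy $T_h/h\to\infty$. Then, as $h\to\infty$,

$$\frac{\mathrm{Reg}(h,T_h)}{T_h}\to0\quad\text{if and only if}\quad\frac{T_h}{K^h/h}\to\infty.$$

*Proof:* Fix small $\Delta$ and $\delta$, run the learner for (2), and then repeat its output. For large $h$, both the training and the output cycle have length $O(K^h/h)$. The regret is at most $O(K^h/h)+(\Delta+\delta)T_h$. Since $\Delta$ and $\delta$ are arbitrary and $\mathrm{Reg}\ge-h$, the condition is sufficient.

Conversely, suppose that $T_h=O(K^h/h)$ along a subsequence. Use the opponents above with $\Delta=\kappa/2$, and define $\mathcal E_j$ from the $T_h$ rounds actually played. Let $\bar\delta$ be the average over $j$ of $1-P_j(\mathcal E_j)$. The derivation of (13) gives

$$\bar\delta\ge\tfrac14\,e^{-2dT_h/M},$$

which is bounded away from zero. By (12) and (F2), the regret averaged over $j$ is at least $\bar\delta\Delta T_h-h=\Omega(T_h)$. ■

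## 5. CONCLUSIONS

Against an opponent that conditions on the user's last $h$ actions, a near-optimal long-run response can be learned while most memory states remain unvisited. For a fixed game and a fixed tolerable loss below $\kappa$, the minimum duration has order $(K^h/h)\ln(1/\delta)$. At a fixed outage probability, this is shorter by a factor of order $h$ than the best training sequence chosen in advance. The optimal dependence on the tolerable loss, when it shrinks with $h$, remains open.

## 6. REFERENCES

[1] Y. Su and M. van der Schaar, "How much learning is sufficient in interference games?" Electrical Engineering Department, UCLA.

[2] D. Fudenberg and D. K. Levine, *The Theory of Learning in Games*. MIT Press, 1998.

[3] R. Powers and Y. Shoham, "Learning against opponents with bounded memory," Proc. IJCAI, pp. 817–822, 2005.

[4] D. Chakraborty and P. Stone, "Multiagent learning in the presence of memory-bounded agents," Autonomous Agents and Multi-Agent Systems, Vol. 28, 2014.

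[5] S. Ahmadi, A. Blum, D. Chakarov, and M. Dutz, "On the power of deception in repeated games," arXiv:2607.23049, 2026.

[6] R. Ortner, "Online regret bounds for Markov decision processes with deterministic transitions," Theoretical Computer Science, Vol. 411, 2010.

[7] A. Tirinzoni, A. Al-Marjani, and E. Kaufmann, "Near instance-optimal PAC reinforcement learning for deterministic MDPs," Proc. NeurIPS, 2022.

[8] D. Malik, C. Igoe, Y. Li, and A. Singh, "Weighted tallying bandits: Overcoming intractability via repeated exposure optimality," arXiv:2305.02955, 2023.

[9] M. V. Eyuboğlu and S. U. H. Qureshi, "Reduced-state sequence estimation with set partitioning and decision feedback," IEEE Trans. on Communications, Vol. 36, 1988.

[10] A. Duel-Hallen and C. Heegard, "Delayed decision-feedback sequence estimation," IEEE Trans. on Communications, Vol. 37, 1989.

[11] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," Combinatorica, Vol. 14, 1994.

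[12] D. Kempa and T. Kociumaka, "String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure," Proc. STOC, 2019.

[13] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," Journal of Machine Learning Research, Vol. 7, 2006.

[14] S. Mannor and J. N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," Journal of Machine Learning Research, Vol. 5, 2004.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," Journal of the American Statistical Association, Vol. 58, 1963.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. Wiley, 2006.
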